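# Constrained Bayesian Optimization with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Many design problems ask for the best value of a noisy black-box objective under noisy black-box constraints. For Gaussian process priors, Zhang, Zhu and Chen (2023) bound the number of queries that locates this value to within $\epsilon$, provided no constraint is active at the optimum. For Matérn-$\nu$ kernels in dimension $d$, their bound is $\tilde O(\epsilon^{-2-d/\nu})$. We show that the true order is $\epsilon^{-2}$, with no logarithmic factor, in every dimension, for the squared exponential kernel and for Matérn kernels of any common smoothness. Constraints may be active, the recommended point is exactly feasible, and infeasibility is detected. For a variant of the task that tolerates boundary cases, we also determine the dependence on the failure probability $\delta$. It is $\log^{1+d/(2\nu)}(1/\delta)$ for $\nu<2$, and $\log(1/\delta)$ for $\nu>2$ and small $\epsilon$.

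## 1 Introduction

Constrained Bayesian optimization (CBO) applies when both the quality and the admissibility of a design must be learned from costly experiments. Each unknown function is modeled by a Gaussian process (GP). The basic theoretical question is how many experiments are needed to certify a nearly optimal feasible design.

Zhang et al. (2023) address this question with COBALt, which intersects the regions of interest (ROIs) of the objective and the constraints. Their main theorem states that a confidence interval for the optimal value has width at most $\epsilon$ once
$$T\ge C_1\beta_T\widehat\gamma_T/\epsilon^2,\qquad C_1=8/\log(1+\sigma^{-2}).$$
Here $\sigma^2$ is the noise variance, $\beta_T$ is logarithmic in the size of a discretization, and $\widehat\gamma_T$ is the sum of the maximum information gains of the unknown functions. The discretization must contain the optimum, and the optimum must satisfy every constraint with margin at least $\epsilon$.

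The factor $\widehat\gamma_T$ pays for learning the functions on the whole domain, although the ROI shrinks. In this paper, we prove that it shrinks fast enough to leave only a bounded number of degrees of freedom at every accuracy. This removes $\widehat\gamma_T$, $\beta_T$ and the discretization. A separate argument removes the margin. The table compares query counts at fixed confidence, with regret bounds converted to query counts.

| | Constraints | Squared exponential (SE) | Matérn-$\nu$ |
|---|---|---|---|
| Zhang et al. (2023) | inactive at the optimum | $\epsilon^{-2}\log^{O(d)}\frac1\epsilon$ | $\tilde O(\epsilon^{-2-d/\nu})$ |
| Li et al. (2024) | violated by up to $\epsilon$ | $\epsilon^{-2}\log^{O(d)}\frac1\epsilon$ | $\tilde O(\epsilon^{-2-d/\nu})$ |
| Zheng (2026) | none | $O(\epsilon^{-2}(\log\log\frac1\epsilon)^2)$ | $\tilde O(\epsilon^{-2})$ for $\nu>2$ |
| **This paper** | may be active, met exactly | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ for all $\nu>0$ |

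Section 2 reviews earlier work and Section 3 defines the task. Section 4 gives the algorithm, Section 5 states the upper and lower bounds, and Section 6 concludes. Proofs are in Appendix A and limitations in Appendix B.

## 2 Related Work

**Guarantees under unknown constraints.** Optimistic algorithms bound regret and constraint violation for functions of bounded kernel norm (Xu et al., 2023) and for GP sample paths (Li et al., 2024). Both can declare infeasibility. Wang et al. (2025) give rates for constrained expected improvement. These analyses rely on the information gain of the whole domain.

**Localization without constraints.** Scarlett (2018) obtained nearly tight regret for smooth one-dimensional paths. Iwazaki (2025) and Takeno and Iwazaki (2026) proved $\tilde O(\sqrt T)$ cumulative regret in every dimension, reaching all $\nu>2$. The sharpest bounds we know are those of Zheng (2026): $O(\sqrt T\log\log T)$ for SE and $O(\sqrt{T\log T}\log\log T)$ for $\nu>2$. For rough paths, Wang et al. (2020) treat one-dimensional Brownian motion up to logarithmic factors. To our knowledge, our query bounds are new even without constraints. We make no claim about cumulative regret.

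**Near-maximizers of Gaussian processes.** Grill et al. (2018) count near-optimal grid points of Brownian motion. Ota (2026) bounds the diameter of the near-optimal set of a general GP by Gaussian rotation, and Lemma A.4(a) uses a weak form of that bound. Zheng (2026) bounds the expected number of $\eta$-optimal cells of side $\sqrt\eta$. Tail bounds for finite Gaussian vectors appear in arXiv:2612.44832. Our Lemma 2 works at the scale $\eta^{1/\nu}$, which is finer than $\sqrt\eta$ when $\nu<2$. It also allows constraints and gives exponential tails.

**Borrowed techniques.** Our ROI is that of Zhang et al. (2023), which builds on Gotovos et al. (2013). Staged elimination with maximum-variance queries follows Li and Scarlett (2022). Zheng (2026) also calibrates confidence bands by the posterior law of a supremum. Lemma A.3 is in the spirit of smoothed analysis (Beier and Vöcking, 2006). The lower bounds transfer the hidden-bump construction (Scarlett et al., 2017; Cai and Scarlett, 2021) and the change of measure of Kaufmann et al. (2016) to a fixed GP prior.

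## 3 Problem Statement

Let $X\subseteq[0,1]^d$ be nonempty and compact, possibly finite. The objective $g_0=f$ and the constraints $g_1,\dots,g_K$ are independent GPs with known laws and variances in $(0,1]$. A query at $x\in X$ returns $g(x)=(g_0(x),\dots,g_K(x))$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$. After $t$ queries, $g_k$ has posterior mean $\mu_{k,t}$ and standard deviation $\sigma_{k,t}$. Probabilities include the draw of $g$.

With $\max\emptyset=-\infty$, define
$$V(a)=\max\{f(x):x\in X,\ g_k(x)\ge a\text{ for all }k\ge1\},\qquad f^*=V(0).$$
A procedure outputs numbers $\ell,u$ and, if $\ell>-\infty$, a point $\hat x$. The output is *sound* if $\ell\le f^*\le u$ and, when $\ell>-\infty$, we have $f(\hat x)\ge\ell$ and $g_k(\hat x)>0$ for all $k\ge1$. A sound output is

- an **$\epsilon$-certificate** if $u\le\ell+\epsilon$;
- an **$\epsilon$-bracket** if $\ell\ge V(\epsilon)-\epsilon$ and $u\le V(-\epsilon)+\epsilon$.

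A certificate either reports infeasibility correctly ($u=-\infty$), or gives an interval of width at most $\epsilon$ for $f^*$ and a feasible point with simple regret at most $\epsilon$.

Every certificate is a bracket. A bracket need not decide the feasibility of points whose constraint values are within $\epsilon$ of zero. Under the margin assumption of Zhang et al., $V(\epsilon)=f^*$, so a bracket already supplies a feasible $\epsilon$-optimal point.

Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $L=\log(1/\delta)$.

## 4 The SCORE Algorithm

### 4.1 Confidence bands on the current region

The algorithm runs in stages $j=0,1,\dots$ on nested regions $R_j$. Put
$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad \eta_j=2^{J-j}\epsilon/4,\qquad \delta_j=\tfrac{\delta}{6}e^{-(j-J)^2}.$$
Then $\eta_0\in[1/4,1/2)$ and $\sum_j\delta_j<\delta/3$. Centering the weights at $J$ avoids a factor $\log\log(1/\epsilon)$. Stage $j$ collects data until
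$$\mathbb P\Big(\max_{0\le k\le K}\sup_{R_j}|g_k-\mu_{k,t}|\ge\eta_j\ \Big|\ \text{data}\Big)\le\delta_j. \tag{1}$$
It then sets $\mathrm{UCB}_k=\mu_{k,t}+\eta_j$ and $\mathrm{LCB}_k=\mu_{k,t}-\eta_j$. We call the stage *valid* if the event in (1) does not occur.

### 4.2 Updating the region of interest

Starting from $\ell_{-1}=-\infty$, define
$$
\begin{aligned}
S_j&=\{x\in R_j:\mathrm{LCB}_k(x)\ge0\ \ \forall k\ge1\}, & \ell_j&=\max\{\ell_{j-1},\ \max_{S_j}\mathrm{LCB}_0\},\\
P_j&=\{x\in R_j:\mathrm{UCB}_k(x)\ge0\ \ \forall k\ge1\}, & u_j&=\max_{P_j}\mathrm{UCB}_0,\\
R_{j+1}&=\{x\in P_j:\mathrm{UCB}_0(x)\ge\ell_j\}.
\end{aligned}\tag{2}
$$
Whenever $\ell_j>\ell_{j-1}$, the incumbent $\hat x$ becomes a maximizer of $\mathrm{LCB}_0$ on $S_j$.

### 4.3 Acquisition and stopping

> **Algorithm 1: Staged Constrained Optimization by Region Elimination (SCORE)**
>
> Set $R_0=X$. For $j=0,1,\dots$:
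> 1. While (1) fails, query a maximizer of $\max_k\sigma_{k,t}(x)$ over $x\in R_j$.
> 2. Compute (2) and update $\hat x$.
> 3. If $u_j\le\ell_j+\epsilon$, return $(\ell_j,u_j,\hat x)$.

Every stage that is run has a nonempty compact region. The algorithm uses no margin parameter and none of the constants in the analysis.

## 5 Theoretical Analysis

**Assumption 1.** Each $g_k$ is stationary on $\mathbb R^d$, with constant mean and spectral density $s_k$. For some $\nu>0$ and all $k$, $s_k(\omega)\le C(1+|\omega|)^{-2\nu-d}$.

We use continuous versions of the processes. We call $g_k$ *exactly $\nu$-smooth* if also $s_k(\omega)\ge c(1+|\omega|)^{-2\nu-d}$, as for the Matérn-$\nu$ kernel.

**Assumption 2.** Either $\nu\ge2$, or $f$ is exactly $\nu$-smooth.

Suppose $g_k$ is Matérn-$\nu_k$, with $\nu_k=\infty$ standing for SE. Both assumptions then hold whenever $\nu_k\ge\min(\nu_0,2)$ for all $k$. This includes any common smoothness, with arbitrary length scales. Positive constants $c,C$ may change between occurrences. They depend on $d,K,\nu,\sigma$ and the priors, and never on $X,\epsilon,\delta$.

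The analysis concerns the nearly feasible, nearly optimal set
$$A(\eta)=\{x\in X:\ g_k(x)\ge-\eta\ \ \forall k\ge1,\quad f(x)\ge V(\eta)-\eta\}.$$
The first lemma places the ROI inside this set.

**Lemma 1.** With probability at least $1-\delta/3$, all stages are valid. If stages $0,\dots,j$ are valid, then $(\ell_j,u_j,\hat x)$ is sound, and
$$\ell_j\ge V(2\eta_j)-2\eta_j,\qquad u_j\le V(-2\eta_j)+2\eta_j,\qquad R_{j+1}\subseteq A(8\eta_{j+1}).$$

Let $N(E,h)$ be the number of half-open cubes of the grid $h\mathbb Z^d$ that meet $E$. On a cube of side $\eta^{1/\nu}$, each $g_k$ is a polynomial of bounded degree up to an error of order $\eta$. The next lemma shows that only boundedly many such cubes matter.

**Lemma 2.** Suppose all $g_k$ are exactly $\nu$-smooth. There is $\theta>0$, depending only on $d,K,\nu$ and the lower spectral constant, such that for every $\eta>0$,
$$\mathbb E\exp\big(\theta\,N(A(\eta),\eta^{1/\nu})\big)\le4 .$$

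Our main result assumes neither a margin nor feasibility.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, SCORE returns an $\epsilon$-certificate after at most $C_\delta\,\epsilon^{-2}$ queries, where $C_\delta=C\delta^{-C}$.

For brackets, the dependence on $\delta$ is polylogarithmic.

**Theorem 2.** Halt SCORE after stage $J$ at the latest, and let $T_J$ be its number of queries. If all stages are valid, the output is an $\epsilon$-bracket. It is then also an $\epsilon$-certificate if $V(\epsilon/2)=V(-\epsilon/2)$. Moreover:

(a) If all $g_k$ are exactly $\nu$-smooth, then
$$\mathbb E\,T_J\le C\epsilon^{-2}L^{1+d/(2\nu)}.$$
With probability at least $1-\delta$, all stages are valid and $T_J\le C\epsilon^{-2}L^{2+d/(2\nu)}$.

(b) If Assumption 1 holds with $\nu>2$, there is $\epsilon_0(\delta)>0$ such that for $\epsilon\le\epsilon_0(\delta)$, with probability at least $1-\delta$, all stages are valid and $T_J\le C\epsilon^{-2}L$.

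(c) If $X$ is finite and the kernels are arbitrary, then $T_J<T$ for every positive integer $T\ge4C_1\beta\widehat\gamma_T/\epsilon^2$, where $\beta=2\log(6(K+1)|X|/\delta)$.

Part (c) recovers the query bound of Zhang et al. up to a constant factor for every kernel.

For the converse, let $T^*(\epsilon,\delta)$ be the infimum of the expected number of queries over all procedures that return an $\epsilon$-bracket with probability at least $1-\delta$.

**Theorem 3.** Under Assumption 1, there is $\delta_0>0$ such that for all $\delta\le\delta_0$ and $\epsilon\le1$:

(a) $T^*(\epsilon,\delta)\ge c\,\epsilon^{-2}L$.

(b) If $X=[0,1]^d$ and $f$ is exactly $\nu$-smooth with $\nu<2$, then $T^*(\epsilon,\delta)\ge c\,\epsilon^{-2}L^{1+d/(2\nu)}$.

Since certificates are brackets, Theorem 1 is optimal in $\epsilon$. On $X=[0,1]^d$, Theorems 2 and 3 match in both parameters:
$$
T^*(\epsilon,\delta)\asymp
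\begin{cases}
\epsilon^{-2}\log^{1+d/(2\nu)}(1/\delta), & \text{Matérn kernels with common }\nu<2,\\[2pt]
\epsilon^{-2}\log(1/\delta), & \text{SE or Matérn kernels with }\nu>2,\ \epsilon\le\epsilon_0(\delta).
\end{cases}
$$
For the second line, truncate the algorithm at the budget in Theorem 2(b).

The analysis also bounds the expected simple regret in the unconstrained case.

**Corollary 1.** Let $K=0$ and let $f$ have any Matérn kernel. With at most $T$ queries one can output $\hat x$ with $\mathbb E[f^*-f(\hat x)]\le C/\sqrt T$.

## 6 Conclusion

Under the standard GP priors, certifying a constrained optimum to accuracy $\epsilon$ takes order $\epsilon^{-2}$ queries, the same as estimating one Gaussian mean. Dimension and smoothness affect the constant and, for rough kernels, the cost of confidence. The reason is that the ROI contracts at least as fast as the scale on which the unknown functions look polynomial.

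## References

- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- V. Bogachev. *Gaussian Measures*. AMS, 1998.
- X. Cai, J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. ICML, 2021.
- A. Gotovos, N. Casati, G. Hitz, A. Krause. Active learning for level set estimation. IJCAI, 2013.
- J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. NeurIPS, 2018.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- D. Li, F. Zhang, C. Liu, Y. Chen. Constrained multi-objective Bayesian optimization through optimistic constraints estimation. arXiv:2411.03641, 2024.
- Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
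- *Near-optimal clusters in dependent Gaussian vectors.* arXiv:2612.44832.
- H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.
- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
- S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- H. Wang, J. Wang, Z. Dai, N.-Y. Chiang, S. H. Ng, C. Petra. Convergence rates of constrained expected improvement. arXiv:2505.11323, 2025.
- Z. Wang, V. Tan, J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327, 2020.
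- W. Xu, Y. Jiang, B. Svetozarevic, C. Jones. Constrained efficient global optimization of expensive black-box functions. ICML, 2023.
- F. Zhang, Z. Zhu, Y. Chen. Constrained Bayesian optimization with adaptive active learning of unknown constraints. arXiv:2310.08751, October 2023.
- Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## Appendix A: Proofs

We write $V_g$ and $A_g$ when the instance varies. For all $h,h'>0$,
$$N(E,h)\le(2+h'/h)^dN(E,h'). \tag{3}$$
If $\sup|g_k-g'_k|\le a$ for all $k$, then $V_{g'}(\eta)\ge V_g(\eta+a)-a$, and hence
$$A_{g'}(\eta)\subseteq A_g(\eta+2a). \tag{4}$$

We use four standard Gaussian facts (see Bogachev, 1998).

- **Cameron–Martin.** The reproducing kernel Hilbert space $\mathcal H$ of $g$ has norm $\|b\|^2=c_d\sum_k\int|\hat b_k|^2/s_k$. For nonzero $b\in\mathcal H$ there is $\xi=\xi(g)\sim\mathcal N(0,\|b\|^2)$ such that the law of $g+tb$ has density $e^{t\xi-t^2\|b\|^2/2}$ with respect to that of $g$. The process $g-\xi b/\|b\|^2$ is independent of $\xi$.
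- **Support.** The support of a Gaussian law is its mean plus the closure of its Hilbert space.
- **Dudley.** If a centered GP $Z$ on $[0,1]^d$ has standard deviations at most $a$, and $Z(x)-Z(y)$ has standard deviation at most $a|x-y|^\alpha$, then $\mathbb E\sup|Z|\le C_{\alpha,d}\,a$.
- **Borell–TIS.** If a bounded centered GP has variances at most $\tau^2$, then $\mathbb P(\sup|Z|\ge\mathbb E\sup|Z|+\tau\sqrt{2y})\le e^{-y}$.

The Hilbert space of each $g_k$ is dense in $C([0,1]^d)$. Indeed, a signed measure $m$ on the cube that annihilates it satisfies $\int|\hat m|^2s_k=0$, and analyticity of $\hat m$ forces $m=0$. So $g_k$ has full support, and its Hilbert space contains a function $\psi_k$ with $1\le\psi_k\le2$ on the cube.

### A.1 Proof of Lemma 1

The queries, the regions and the ends of the stages are determined by past data. By (1), stage $j$ is run and invalid with probability at most $\delta_j$. A union bound gives the first claim.

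Suppose stages $0,\dots,j$ are valid, and let $i\le j$. Points of $S_i$ are strictly feasible and satisfy $f\ge\mathrm{LCB}_0$. So $\ell_j\le f^*$, and $\hat x$ has the required properties.

A feasible point of $R_i$ lies in $P_i$. Therefore every feasible $x$ either lies in $R_{j+1}$ or satisfies $f(x)<\ell_j$. A constrained maximizer must lie in $R_{j+1}$, which gives $u_j\ge f^*$. A maximizer $x$ for $V(2\eta_j)$ either satisfies $f(x)<\ell_j$, or lies in $R_j$ and hence in $S_j$. In both cases $\ell_j\ge V(2\eta_j)-2\eta_j$. If either maximizer does not exist, the corresponding inequality is trivial.

On $P_j$ all constraints are at least $-2\eta_j$, and $\mathrm{UCB}_0\le f+2\eta_j$. This bounds $u_j$. On $R_{j+1}$ it also gives $f\ge\ell_j-2\eta_j\ge V(4\eta_j)-4\eta_j$. Thus $R_{j+1}\subseteq A(4\eta_j)=A(8\eta_{j+1})$. $\square$

### A.2 Proof of Lemma 2

**Lemma A.1.** If $\|b\|\le w$, $\lambda>0$ and $\varphi\ge0$ is measurable, then
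$$\mathbb E\varphi(g)\le e^{(\lambda+1/2)w^2}\,\mathbb E\varphi(g-b)+e^{-\lambda^2w^2/2}\,\mathbb E\varphi(g+\lambda b).$$

*Proof.* On $\{\xi\le\lambda w^2\}$, the density of $g-b$ is at least $e^{-(\lambda+1/2)w^2}$. On the complement, the density of $g+\lambda b$ is at least $e^{\lambda^2w^2/2}$. $\square$

**Bumps.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and has compact support in $(-1,2)^d$. Consider the grid cubes $Q$ of side $h\le1$ that meet $X$. Let $\chi_Q$ be the rescaled copy of $\chi$, supported in the open tripled cube $Q^+$. Color the cubes by their indices modulo $3$. There are $3^d$ colors, and the sets $Q^+$ of one color are disjoint.

For a set $I$ of cubes of one color, put $\chi_I=\sum_{Q\in I}\chi_Q$ and $b_I=3\eta\chi_I\cdot(1,\dots,1)$. Fix an integer $n_0\ge\nu+d/2$. The lower spectral bound, Plancherel's identity and disjointness give
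$$\int\frac{|\hat\chi_I|^2}{s_k}\le Ch^{-2\nu-d}\int(1+h|\omega|)^{2n_0}|\hat\chi_I|^2\le Ch^{-2\nu-d}\sum_{|\alpha|\le n_0}h^{2|\alpha|}\|\partial^\alpha\chi_I\|_2^2\le C|I|h^{-2\nu}.$$
Hence, for a constant $B$,
$$\|b_I\|^2\le B^2|I|\,\eta^2h^{-2\nu}. \tag{5}$$

**Uniqueness.** We claim the following deterministic fact.

> **(U)** For each $g$, each color and each $r\ge1$, at most one set $I$ of $r$ cubes of that color has all its cubes meeting $A_{g-b_I}(\eta)$.

Give each cube of the color the score
$$W_Q=\sup\{f(x):x\in X\cap Q^+,\ g_k(x)\ge\eta\ \ \forall k\ge1\},$$
which does not depend on $I$. Let $I$ be as in (U), and put $g'=g-b_I$. If $Q\notin I$, then $g=g'$ on $Q^+$, so $W_Q\le V_{g'}(\eta)$. If $Q\in I$, take $x\in Q\cap A_{g'}(\eta)$. Then $g_k(x)\ge2\eta$ for $k\ge1$ and $f(x)=g'_0(x)+3\eta>V_{g'}(\eta)$, so $W_Q>V_{g'}(\eta)$. This also holds when $V_{g'}(\eta)=-\infty$. Thus $I$ consists of the $r$ cubes with strictly largest scores, which proves (U).

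**Recursion over scales.** Write $N_\eta=N(A(\eta),\eta^{1/\nu})$. Choose $\lambda$ so large that
$$\rho\,(2+\kappa^{1/\nu})^d\le\tfrac14\,3^{-d},\qquad\text{where }\rho=e^{-\lambda^2B^2/2},\quad\kappa=1+6\lambda.$$
Put $D=e^{(\lambda+1/2)B^2}$, $z=1/(2D)$ and $\theta=3^{-d}z/2$.

Let $\eta<1$ and $h=\eta^{1/\nu}$. Fix a color, and let $n(a)$ count its cubes that meet $A(a)$. For $|I|=r$, let $\varphi_I(g)$ indicate that all cubes of $I$ meet $A_g(\eta)$.

By (U), $\sum_{|I|=r}\varphi_I(g-b_I)\le1$. By (4), $\varphi_I(g+\lambda b_I)=1$ implies that all cubes of $I$ meet $A_g(\kappa\eta)$. Apply Lemma A.1 with $w^2=B^2r$ and sum over $I$:
$$\mathbb E\binom{n(\eta)}{r}\le D^r+\rho^r\,\mathbb E\binom{n(\kappa\eta)}{r}.$$
This is trivial for $r=0$. Multiply by $z^r$ and sum over $r\ge0$. Since $n(\kappa\eta)\le(2+\kappa^{1/\nu})^dN_{\kappa\eta}$ by (3), we obtain
$$\mathbb E(1+z)^{n(\eta)}\le2+\mathbb E(1+\rho z)^{n(\kappa\eta)}\le2+\mathbb E\,e^{\theta N_{\kappa\eta}/2}.$$
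By convexity, $e^{\theta N_\eta}$ is at most the average over colors of $e^{zn(\eta)/2}$, and $e^{z/2}\le1+z$. So $\Psi(\eta)=\mathbb Ee^{\theta N_\eta}$ satisfies
$$\Psi(\eta)\le2+\sqrt{\Psi(\kappa\eta)}\qquad(\eta<1).$$
For $\eta\ge1$ we have $N_\eta\le2^d$, so $\Psi(\eta)\le4$. Induction over the ranges $\eta\ge\kappa^{-i}$ gives $\Psi\le4$ everywhere. $\square$

### A.3 Proof of Theorem 1

We first bound the number $n_j$ of queries in stage $j$. Put $M_j=N(R_j,\eta_j^{1/\nu})$.

**Lemma A.2.** Under Assumption 1 there is $C_0\ge1$ with the following property. If $\tau>0$ and $M=N(R_j,\tau^{1/\nu})$ satisfy $C_0\tau^2\log(M/\delta_j)\le\eta_j^2$, then $n_j\le CM\tau^{-2}$. Consequently,
$$n_j\le CM_j\,\eta_j^{-2}\log^{1+d/(2\nu)}(M_j/\delta_j). \tag{6}$$

*Proof. Step 1: local polynomials.* Fix an integer $q>\nu$ and put $\alpha=\min(\nu,1)/2$. Let $\Pi$ be tensor-product interpolation at $q^d$ fixed nodes of the unit cube. It reproduces polynomials of degree less than $q$.

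For $e_\omega(y)=e^{i\omega\cdot y}$, the $\alpha$-Hölder norm of $e_\omega-\Pi e_\omega$ is at most $C\min(|\omega|^q,|\omega|^\alpha)$. For $|\omega|\le1$ this follows from Taylor's theorem, and for $|\omega|>1$ from bounding the two terms separately.

Rescaled from a cube of side $r$, the process $g_k$ has spectral density at most $Cr^{2\nu}|\omega|^{-2\nu-d}$. Moreover,
$$\int\min(|\omega|^{2q},|\omega|^{2\alpha})\,|\omega|^{-2\nu-d}\,d\omega<\infty.$$
So its interpolation residual meets the hypotheses of Dudley's bound with $a=Cr^\nu$.

These hypotheses concern variances of finite linear combinations of function values, which conditioning cannot increase. Apply $\Pi$ cube by cube. Given the data, every posterior error $Z=g_k-\mu_{k,t}$ then satisfies, on each cube $Q$ of side $r$,
$$\sup_Q\operatorname{sd}(Z-\Pi Z)\le\varrho,\qquad \mathbb E\sup_Q|Z-\Pi Z|\le\varrho,\qquad\varrho=Cr^\nu. \tag{7}$$
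Take $r=c_0\tau^{1/\nu}$, with a small constant $c_0$ fixed below. By (3), at most $CM$ cubes of side $r$ meet $R_j$. The piecewise interpolants on them form a space of dimension $m\le CM$.

*Step 2: variance reduction.* Let $v_t=\max_k\max_{R_j}\sigma_{k,t}^2$, which is nonincreasing and at most $1$. Consider the next $n$ maximum-variance queries after time $t$, ignoring the stopping test. Their locations are determined at time $t$. Let $\Sigma_k$ be the time-$t$ posterior covariance matrix of $g_k$ at these locations. The chain rule for determinants gives
$$n\,v_{t+n}\log(1+\sigma^{-2})\le\sum_k\sum_{i=1}^n\log\big(1+\sigma^{-2}\sigma^2_{k,t+i-1}(x_{t+i})\big)=\sum_k\log\det(I+\sigma^{-2}\Sigma_k).$$

The trace of $\Sigma_k$ is at most $nv_t$. By (7), the vector $(Z(x_{t+i}))_{i\le n}$ has mean squared distance at most $n\varrho^2$ from a fixed subspace of dimension at most $m$. So the eigenvalues of $\Sigma_k$ beyond the largest $m$ sum to at most $n\varrho^2$. Use $\log(1+y)\le\sqrt y$ for the largest $m$ eigenvalues and $\log(1+y)\le y$ for the rest. This yields
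$$v_{t+n}\le C'\big(\sqrt{mv_t/n}+\varrho^2\big),$$
where $C'$ depends only on $K$ and $\sigma$.

Fix $c_0$ so that $\varrho\le\tau$ and $C'\varrho^2\le\tau^2/2$. If $v_t\le2w$ with $\tau^2\le w\le1$, then $\lceil8C'^2m/w\rceil$ further queries give $v\le w$. Summing over $w=2^i\tau^2\le1$, we reach $v_t\le\tau^2$ within $CM\tau^{-2}$ queries.

*Step 3: the uniform band.* Suppose $v_t\le\tau^2$. On a cube $Q$, write $\Pi Z(x)=a(x)\cdot\zeta$ with $\zeta$ standard normal in $\mathbb R^{q^d}$. By (7), $|a(x)|\le2\tau$ on $Q\cap R_j$. Hence $\mathbb E\sup_{Q\cap R_j}|Z|\le(2q^{d/2}+1)\tau$.

Apply Borell–TIS and a union bound over cubes and functions. With posterior probability at least $1-\delta_j$, all errors on $R_j$ are below $C\tau+\tau\sqrt{2\log(CM/\delta_j)}$. For large $C_0$ this is at most $\eta_j$, so (1) holds.

For (6), put $\Lambda=\log(M_j/\delta_j)\ge1$ and $\tau^2=\eta_j^2/(C''\Lambda)$. By (3), $M\le3^d(C''\Lambda)^{d/(2\nu)}M_j$. The hypothesis therefore holds once $C''$ is a large enough constant. $\square$

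The next lemma replaces the margin assumption.

**Lemma A.3.** Under Assumption 1, for $\eta>0$ and $0<\Delta\le1$,
$$\mathbb P\big(V(-\eta)>V(\eta)+\Delta\big)\le C\eta/\Delta.$$

*Proof.* Assume $K\ge1$, since otherwise $V$ is constant. Decompose $g$ along $(0,\psi_1,\dots,\psi_K)$. This gives $g_k=g_k^\perp+\zeta\psi_k$ for $k\ge1$, where $\zeta$ is Gaussian with density at most $C$ and is independent of $(f,g^\perp)$. Let
$$W(t)=\max\{f(x):x\in X,\ g_k^\perp(x)+t\psi_k(x)\ge0\ \ \forall k\ge1\},$$
with the value $\min_Xf-1$ when the set is empty. This function is nondecreasing, with total increase at most $1+\max_Xf-\min_Xf$. Therefore
$$\int\big(W(t+\eta)-W(t-\eta)\big)\,dt\le2\eta\,(1+\max_Xf-\min_Xf).$$
It follows that $\mathbb E[W(\zeta+\eta)-W(\zeta-\eta)]\le C\eta$. Since $\psi_k\ge1$, the event in the lemma implies $W(\zeta+\eta)-W(\zeta-\eta)\ge\Delta$, including when $V(\eta)=-\infty$. Markov's inequality finishes the proof. $\square$

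**Lemma A.4.** Let Assumption 1 hold, $\eta>0$ and $p\in(0,1)$. Each of the following has probability at least $1-p$:

(a) $\operatorname{diam}A(\eta)\le Cp^{-3/2}\sqrt\eta$.

(b) $N(A(\eta),\eta^{1/\nu})\le Cp^{-C}$, provided Assumption 2 holds.

*Proof.* Put $\Delta=C'\eta/p$ for a large constant $C'$. If $\Delta>1$, both claims follow from $A(\eta)\subseteq[0,1]^d$. Otherwise let
$$F=\{x\in X:g_k(x)\ge-\eta\ \ \forall k\ge1\},\qquad G=\{x\in F:f(x)\ge\max_Ff-\Delta\}.$$
By Lemma A.3 with $\Delta-\eta$, we have $A(\eta)\subseteq G$ with probability at least $1-p/2$. Condition on the constraints, which fixes $F$ and leaves the law of $f$ unchanged. We may assume that $F\ne\emptyset$ and that $f$ is centered.

(a) Let $f'$ be an independent copy of $f$, and put $w=\mathbb E\max_Ff\in[0,C]$. For $t>0$,
$$\sqrt{1+t^2}\,w=\mathbb E\max_F(f+tf')\ge w-\Delta+t\,\mathbb E\max_Gf'.$$
Taking $t=\sqrt\Delta$ gives $\mathbb E\max_Gf'\le C\sqrt\Delta$.

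The ratio $|v|^{-2}\int(1-\cos\omega\cdot v)s_0(\omega)\,d\omega$ is positive and continuous for $v\ne0$. By Fatou's lemma it stays away from zero as $v\to0$. Hence $\operatorname{sd}(f'(x)-f'(y))\ge c|x-y|$ on the cube. Restricting the maximum to two points gives $\mathbb E[\max_Gf'\mid f]\ge c\operatorname{diam}G$. So $\mathbb E\operatorname{diam}G\le C\sqrt\Delta$, and Markov's inequality proves (a).

(b) If $\nu\ge2$, then $\eta^{1/\nu}\ge\sqrt\eta$, and (a) suffices. Otherwise apply Lemma 2 to $f$ alone on the domain $F$. With probability at least $1-p/2$, it gives $N(G,\Delta^{1/\nu})\le C\log(8/p)$. Now use (3). $\square$

*Proof of Theorem 1.* Let $p_j=\delta/(12(1+(j-J)^2))$, so that $\sum_jp_j<\delta/3$. Let $j^*=J+\lceil\log_2(C'/\delta)\rceil$ for a large constant $C'$. Each of the following events has probability at least $1-\delta/3$:

1. All stages are valid (Lemma 1).
2. $N(A(8\eta_j),(8\eta_j)^{1/\nu})\le Cp_j^{-C}$ for all $j$ (Lemma A.4).
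3. $V(-2\eta_{j^*})\le V(2\eta_{j^*})+\epsilon/2$ (Lemma A.3).

Suppose all three occur. Since $4\eta_{j^*}\le\epsilon/2$, Lemma 1 shows that the algorithm stops by stage $j^*$ with a certificate. Lemma 1 and (3) give $M_j\le Cp_j^{-C}$ for $j\ge1$, and $M_0\le C$. Also $\log(1/\delta_j)\le C/p_j$. By (6),
$$\sum_{j\le j^*}n_j\le C\epsilon^{-2}\sum_{j\le j^*}4^{j-J}p_j^{-C}\le C\delta^{-C}\epsilon^{-2}.\qquad\square$$

### A.4 Proof of Theorem 2 and Corollary 1

The claims about the output follow from Lemma 1 and $2\eta_J=\epsilon/2$.

(a) Put $\bar M_0=M_0$ and $\bar M_j=N(A(8\eta_j),\eta_j^{1/\nu})$ for $j\ge1$. By Lemma 2 and (3), $\mathbb Ee^{c\bar M_j}\le4$. Set $M_j=n_j=0$ if stage $j$ is not run.

If all earlier stages are valid, then $M_j\le\bar M_j$. If the first invalid stage is $i<j$, then $R_j\subseteq R_i$ gives $M_j\le C2^{(j-i)d/\nu}\bar M_i$. By Cauchy–Schwarz, for $j\le J$,
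$$\mathbb EM_j^2\le C+C\sum_{i<j}4^{(J-i)d/\nu}\sqrt{\delta_i}\le C.$$
The right side of (6) is at most $CM_j^2\eta_j^{-2}\log^{1+d/(2\nu)}(1/\delta_j)$. Hence
$$\mathbb E\,n_j\le C\epsilon^{-2}4^{j-J}\big(L+(J-j)^2\big)^{1+d/(2\nu)}. \tag{8}$$
Summing over $j\le J$ bounds $\mathbb ET_J$.

With probability at least $1-2\delta/3$, all stages are valid and $\bar M_j\le C\log(1/\delta_j)$ for every $j$. Summing (6) on this event gives the second bound.

(b) Fix $\alpha\in(1/\nu,1/2)$. Call a stage $j\le J$ *early* if $\eta_j^{2+d/\nu}\ge\epsilon$, and *late* otherwise. Since $M_j\le C\eta_j^{-d/\nu}$, by (6) the early stages cost at most $\epsilon^{-1}$ times a polylogarithm of $1/(\epsilon\delta)$. This is at most $\epsilon^{-2}$ for small $\epsilon$.

For each late stage, apply Lemma A.4(a) to $A(8\eta_j)$ with $p=\eta_j^{(1-2\alpha)/3}$. These values of $p$ sum to at most $\delta/3$ for small $\epsilon$. So with probability at least $1-\delta$, all stages are valid and every late stage has $\operatorname{diam}R_j\le C\eta_j^\alpha$.

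Take $\tau^2=\eta_j^2/(C_0\log(2^d/\delta_j))$. We have $\alpha>1/\nu$ and $\log(1/\delta_j)\le\log(6/\delta)+J^2$. For small $\epsilon$, therefore, $\tau^{1/\nu}\ge C\eta_j^\alpha$ at every late stage. Then $N(R_j,\tau^{1/\nu})\le2^d$, and Lemma A.2 gives $n_j\le C\eta_j^{-2}\log(1/\delta_j)$. These bounds sum to at most $C\epsilon^{-2}L$.

(c) By a union bound, (1) holds once all posterior variances on $R_j$ are at most $\eta_j^2/(\beta+2(J-j)^2)$. For $j\le J$, this threshold is at least $\epsilon^2/(16\beta)$. So every query has $\max_k\sigma^2_{k,t-1}(x_t)>\epsilon^2/(16\beta)$. Srinivas et al. (2010, Lemmas 5.3–5.4) give
$$\sum_{t\le T}\sum_k\sigma^2_{k,t-1}(x_t)\le C_1\widehat\gamma_T/4.$$
Hence $T_J\ge T$ forces $T<4C_1\beta\widehat\gamma_T/\epsilon^2$. $\square$

*Proof of Corollary 1.* Run SCORE with $\epsilon=T^{-1/2}$ and $\delta=1/2$ for at most $T$ queries. Output the incumbent, or any point if there is none. Since $K=0$, no stage after $J$ is run. If the algorithm stops with all stages valid, the regret is at most $\epsilon$.

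Otherwise, let $i$ be the first stage that is invalid or unfinished. By (8) and Markov's inequality, a given value of $i$ has probability at most
$$\delta_i+T^{-1}\sum_{j\le i}\mathbb En_j\le C3^{i-J}.$$
If $i\ge1$, the output is either the incumbent after stage $i-1$ or a point of $R_i$. Its regret is then at most $8\eta_i$ by Lemma 1, and $\sum_{i\le J}3^{i-J}\eta_i\le C\epsilon$. By Hölder's inequality, the case $i=0$ contributes at most $C3^{-2J/3}\le C\epsilon$. $\square$

### A.5 Proof of Theorem 3

For part (b), we need to know that the near-optimal set is large enough to hide many bumps.

**Lemma A.5.** Let $K=0$ and $X=[0,1]^d$, and let $f$ be exactly $\nu$-smooth with $\nu<2$. There is $p_1>0$ such that $\mathbb P(\operatorname{vol}A(\epsilon)\ge c\epsilon^{d/\nu})\ge p_1$ for all $\epsilon\le1$.

*Proof.* Assume $f$ is centered, and let $x^*$ be a measurable choice of maximizer. Put $D_yf(x)=2f(x)-f(x+y)-f(x-y)$. We first prove
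$$\mathbb E|D_yf(x^*)|\le C|y|^\nu\qquad(0<|y|\le1). \tag{9}$$

Split frequency space into $\{|\omega|\le1\}$, indexed by $i=0$, and the shells $\{2^{i-1}<|\omega|\le2^i\}$ for $i\ge1$. Write $f=\sum_{i\ge0}(z_i+z_i')$ with independent stationary summands, where $z_i$ and $z_i'$ each have spectral density $s_0/2$ restricted to piece $i$. The series converges locally uniformly almost surely by the Itô–Nisio theorem.

Fix $z\in\{z_i,z_i'\}$, and put $h=2^{-i}$ and $w=\min(1,|y|^2/h^2)$. For grid cubes of side $h$, define
$$Y_Q=h^{-\nu}\sup_Q\big(|z|+|D_yz|/w\big).$$
On piece $i$, the multiplier $2-2\cos(\omega\cdot y)$ of $D_y$ is at most $4w$. After rescaling $Q$ to the unit cube, $h^{-\nu}z$ and $h^{-\nu}D_yz/w$ thus have bounded variances and frequencies in the unit ball. By Dudley and Borell–TIS, every moment of $Y_Q$ is bounded uniformly in $i$ and $y$. By stationarity, the $Y_Q$ share the law of one variable $Y$.

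The process $\tilde f=f-z$ is independent of $z$ and has spectral density at least $s_0/2$. Let $\tilde x$ maximize it, and put $Y_0=h^{-\nu}|z(\tilde x)|$, so that $\mathbb EY_0\le C$. If $Q^*$ is the cube containing $x^*$, then
$$\tilde f(\tilde x)-\tilde f(x^*)\le z(x^*)-z(\tilde x)\le h^\nu(Y_{Q^*}+Y_0).$$
It follows that
$$Y_{Q^*}\le Y_0+\sum_QY_Q\,\mathbf 1\{Q\text{ meets }A_{\tilde f}(2h^\nu Y_Q)\}.$$
For fixed $a>0$, Lemma 2 and (3) give $\mathbb EN(A_{\tilde f}(2h^\nu a),h)\le C(1+a)^{d/\nu}$. Independence and the common law of the $Y_Q$ then give
$$\mathbb EY_{Q^*}\le C+C\,\mathbb E[Y(1+Y)^{d/\nu}]\le C.$$
So $\mathbb E|D_yz(x^*)|\le C2^{-i\nu}\min(1,4^i|y|^2)$. Summing over the summands proves (9), because $0<\nu<2$.

By full support, $x^*\in[1/4,3/4]^d$ with some probability $2p_1>0$. On this event, $f^*-f(x^*+y)\le D_yf(x^*)$ for $|y|\le1/4$. Consider the ball $|y|\le c_1\epsilon^{1/\nu}$, with $c_1\le1/4$. By (9), the expected fraction of it on which $|D_yf(x^*)|>\epsilon$ is at most $Cc_1^\nu$. For small $c_1$, this fraction exceeds $1/2$ with probability at most $p_1$. So with probability at least $p_1$, half of the translated ball lies in $A(\epsilon)$. $\square$

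*Proof of Theorem 3.* **Reduction to $K=0$.** By full support, all constraints exceed $1$ on the cube with some probability $p_0>0$. On this event, which is independent of $f$, a bracket has $u\in[\max_Xf,\max_Xf+\epsilon]$. Simulate the constraints from their law conditioned on this event. This yields an unconstrained procedure whose error probability and expected cost grow by a factor of at most $1/p_0$. After adjusting constants, we may assume $K=0$.

**Change of measure.** Let $T$ be the number of queries, and let $\mathbb E_f$ denote expectation for a fixed $f$. Let $e(f)$ be the probability of failing to stop with $u\in[f^*,f^*+\epsilon]$, so that $\mathbb Ee(f)\le\delta$.

Suppose $e(f)\le1/2$ and $\max_X(f+b)>f^*+\epsilon$. The event of stopping with $u\le f^*+\epsilon$ has probability at least $1/2$ under $f$, and at most $e(f+b)$ under $f+b$. By the chain rule, the relative entropy between the two runs is $\mathbb E_f\sum_{t\le T}b(x_t)^2/(2\sigma^2)$. Data processing and the bound $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ give
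$$\mathbb E_f\sum_{t\le T}b(x_t)^2\ge\sigma^2\log\frac1{4e(f+b)}. \tag{10}$$

(a) Take $b=2\epsilon\psi_0$. Cameron–Martin and Cauchy–Schwarz give $\mathbb Ee(f+b)\le e^{\|b\|^2/2}\sqrt\delta\le C\sqrt\delta$. For small $\delta$, with probability at least $1/2$ we have both $e(f)\le1/2$ and $e(f+b)\le\delta^{1/4}$. On this event, (10) gives $16\epsilon^2\,\mathbb E_fT\ge cL$. Averaging over $f$ proves (a).

(b) Put $w^2=L/6$ and $h=(B\epsilon/w)^{1/\nu}$, so that $h\le1$ for small $\delta$. For grid cubes of side $h$, let $b_Q=3\epsilon\chi_Q$. By (5), $\|b_Q\|\le w$.

Call $Q$ *bad* if it meets $A_f(\epsilon)$ and $e(f+b_Q)>\sqrt\delta$. Let $\varphi_Q(f)$ indicate this event. By (U) with $r=1$, and by (4),
$$\sum_Q\varphi_Q(f-b_Q)\le3^d\,\mathbf 1\{e(f)>\sqrt\delta\},\qquad\sum_Q\varphi_Q(f+b_Q)\le N(A_f(7\epsilon),h).$$
The first sum has expectation at most $3^d\sqrt\delta$. The second has expectation at most $CL^{d/(2\nu)}$, by Lemma 2 and (3). Lemma A.1 with $\lambda=1$ now bounds the expected number of bad cubes by
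$$3^d\delta^{1/4}+C\delta^{1/12}L^{d/(2\nu)}.$$
This tends to zero with $\delta$, uniformly in $\epsilon$.

Combine this with Lemma A.5. For small $\delta$, the following hold together with probability at least $p_1/2$: no cube is bad, $e(f)\le1/2$, and at least $c\epsilon^{d/\nu}/h^d\ge cL^{d/(2\nu)}$ cubes meet $A(\epsilon)$.

Each of these cubes has $\max_X(f+b_Q)\ge f^*+2\epsilon$, so (10) applies with right side at least $cL$. Every point lies in at most $3^d$ of the supports, so $\sum_Qb_Q^2\le9\cdot3^d\epsilon^2$. Summing (10) over the cubes gives
$$9\cdot3^d\epsilon^2\,\mathbb E_fT\ge cL^{1+d/(2\nu)}.$$
Averaging over $f$ completes the proof. $\square$

## Appendix B: Discussions

### B.1 One-sided and two-sided margins

Zhang et al. take the lower end of their interval over the whole ROI, and their proof identifies the maximum of $f$ on the ROI with $f^*$. This requires that no infeasible point with a larger objective value remains, which a margin at the optimum alone does not ensure. We therefore take $\ell_j$ over certified feasible points only, and use the two-sided condition $V(\epsilon/2)=V(-\epsilon/2)$ for the certificate in Theorem 2. Theorem 1 needs neither condition.

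### B.2 Limitations

Theorem 1 does not cover a constraint whose smoothness is below both $2$ and that of the objective. Its polynomial dependence on $1/\delta$ is not claimed to be sharp. The matching bounds in $\delta$ concern brackets and leave out $\nu=2$.

The constants grow quickly with $d$ and $K$. The analysis assumes a correctly specified prior, exact maximization, and exact evaluation of the Gaussian probability in (1). We count queries only and report no experiments.
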